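# The wings of the active Dyson Brownian motion: a universal edge law with exponent 2/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** The active Dyson Brownian motion consists of $N$ non-crossing run-and-tumble particles with logarithmic repulsion in a harmonic trap. Its stationary density has "wings" outside the support of the Wigner semi-circle. The harmonic theory of Touzo, Le Doussal and Schehr describes the edge only for dimensionless speeds $v\ll N^{-1/3}$. We determine the nonlinear scaling limit of the edge, without thermal noise, for $N^{-1/3}\ll v\ll N^{1/2}$ and tumbling rates $\gamma\ll (N/v^2)^{1/5}$. This includes all fixed $v>0$ and $\gamma$. We prove that, on the scale $(v^2/N)^{2/5}$ in space and $v^{6/5}N^{2/5}$ in particle number, the edge converges to a random profile with no free parameter. This profile solves a nonlocal equation driven by a Brownian motion. In particular, at fixed parameters the mean fraction of particles in the wings decays as $N^{-3/5}$, rather than as $N^{-1/2}$ as simulations had suggested. We also compute the upper tail of the limit law exactly at logarithmic order, from a ground state problem for the Calogero-Moser model. The main tool is a comparison principle for the partial sums of the positions.

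## I. INTRODUCTION

At thermal equilibrium, the edge of a one-dimensional log-gas is described by the Tracy-Widom laws [1, 2]. It has width $N^{-2/3}$, and only $O(1)$ particles lie beyond the support of the Wigner semi-circle. It is natural to ask what replaces this picture for active particles, for which there is no Gibbs measure to start from.

A model in which to ask this question is the active Dyson Brownian motion (DBM) of Touzo, Le Doussal and Schehr (model II of Ref. [3]). Their simulations show a semi-circular density flanked by wings, whose weight they estimated to decay as $N^{-1/2}$. They also found that the Dean-Kawasaki approach fails, because the particles cannot cross. The recent hydrodynamic theory of Ref. [6] assumes that crossings are possible.

In Ref. [4] the same authors linearized the dynamics around the crystal of Hermite zeros. For vanishing tumbling rate they obtained the covariance at the edge in terms of Airy functions, and Ref. [5] extends this to all tumbling rates. As they point out, the linearization at the edge requires the speed to be small compared with $N^{-1/3}$. It therefore breaks down at any fixed activity as $N\to\infty$. To our knowledge, neither the scale nor the law of the wings has been derived.

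In this paper we obtain both, rigorously and without linearizing.

We measure lengths in units of $\sqrt{g/\lambda}$ and times in units of $1/\lambda$, where $\lambda$ is the stiffness of the trap and $g$ the strength of the repulsion. As in [4], there is no thermal noise. The positions $x_1>\dots>x_N$ obey

$$\dot x_i=-x_i+\frac2N\sum_{j\ne i}\frac1{x_i-x_j}+v\,\sigma_i(t),\qquad v=\frac{v_0}{\sqrt{g\lambda}} .\tag{1}$$

The $\sigma_i$ are independent stationary telegraphic noises, which take the values $\pm1$ and flip at rate $\gamma$. Our results hold more generally if each $\sigma_i$ is redrawn at rate $2\gamma$ from a fixed bounded distribution with mean 0 and variance 1. We allow $\gamma=0$, meaning frozen $\sigma_i$, which is the persistent limit of [4]. The semi-circle is supported on $[-2,2]$. We study the right edge in the stationary state and denote averages by $\langle\cdot\rangle$.

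## II. MAIN RESULTS

We first state the results. They are proved in Sections III-VI.

**Scales.** The first $M$ particles of the semi-circle occupy a length of order $(M/N)^{2/3}$, and repel each other with a force of order $(M/N)^{1/3}$ per particle. Since they cannot cross, they respond to the average of their active forces, which is of order $v/\sqrt M$. Balancing the two suggests the definitions

$$\varepsilon=(v^2/N)^{1/5},\qquad M=N\varepsilon^3=v^{6/5}N^{2/5}.\tag{2}$$

The parameters $v,\gamma$ may depend on $N$. We assume that $\varepsilon\to0$, $M\to\infty$ and $\gamma\varepsilon\to0$, that is,

$$N^{-1/3}\ll v\ll N^{1/2},\qquad \gamma\ll (N/v^2)^{1/5}.\tag{3}$$

This range of $v$ begins where the harmonic theory of the edge stops, and it extends to the end of the semi-circle regime identified in [4]. The rescaled profile and counting function are

$$X_N(u)=\frac{x_{\lceil Mu\rceil}-2}{\varepsilon^2},\qquad n_N(y)=\frac1M\#\{i:x_i>2+\varepsilon^2y\}.\tag{4}$$

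Monotone functions on $(0,\infty)$ are identified when they agree almost everywhere. Their convergence means convergence at the continuity points of the limit, or equivalently local convergence in measure.

**The edge equation.** The semi-circle corresponds to the profile $a(u)=-(3\pi u/2)^{2/3}$. For a profile $X$, let $n(y)=|\{u:X(u)>y\}|$ and

$$J[X](u)=2\int_0^u\!dp\int_u^\infty\! dq\left(\frac1{a(p)-a(q)}-\frac1{X(p)-X(q)}\right).\tag{5}$$

This is the decrease, relative to the semi-circle, of the total repulsion between the labels below and above $u$. It should balance the total active force $b(u)$ on the labels below $u$. We say that $X$ *solves the edge equation with forcing $b$* if $X$ decreases strictly to $-\infty$, the integral (5) converges absolutely, and

$$J[X](u)\ge b(u)\ \text{ for all }u,\qquad J[X](n(y))=b(n(y))\ \text{ for almost all }y.\tag{6}$$

Fix $\delta=10^{-3}$, $\kappa=\frac12+\delta$, $\nu=\frac56+2\delta$ and $\omega(u)=\max(u^{1/2-\delta},u^{1/2+\delta})$. Let $\mathbb B$ be the separable Banach space of continuous functions $b$ on $[0,\infty)$ with $b/\omega\to0$ at $0$ and $\infty$, normed by $\|b\|=\sup|b|/\omega$. Brownian paths belong to $\mathbb B$ almost surely.

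Such forcings are singular at $u=0$, so we introduce a cut-off. Put $b^r(u)=b(u)\vartheta(u/r)$, where $\vartheta$ equals 0 on $[0,\frac12]$, equals 1 on $[1,\infty)$, and is linear in between. The parameter $r\le1/8$ is always a power of $1/2$.

**Theorem 1.** *Let $b\in\mathbb B$. The edge equation with forcing $b^r$ has exactly one solution $\mathcal X^r[b]$ that satisfies*

$$\sup_{u>0}\ \frac1{1+u^\nu}\Big|\int_0^u(X-a)\Big|<\infty.\tag{7}$$

*As $r\to0$, it converges to a solution $\mathcal X[b]$ of the edge equation with forcing $b$. The map $b\mapsto\mathcal X[b]$ is continuous on $\mathbb B$.*

**Universal limit.** Let $W$ be a standard Brownian motion. In the next two theorems, $n$ is the counting function of $\mathcal X[W]$.

**Theorem 2.** *Under assumption (3), in the stationary state of (1), $X_N$ converges in law to $\mathcal X[W]$, and $n_N$ converges in law to $n$, uniformly on each half-line $[y_0,\infty)$. Almost surely, $n$ is continuous and $0<n(y)<\infty$ for all $y$. Moreover $\langle n_N(y)\rangle\to\langle n(y)\rangle<\infty$. In particular,*

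$$\big\langle\#\{i:x_i>2\}\big\rangle\sim C_*\Big(\frac{v_0^2}{g\lambda}\Big)^{3/5}N^{2/5},\qquad C_*=\langle n(0)\rangle\in(0,\infty).\tag{8}$$

The limit does not depend on $v$, on $\gamma$, or on the distribution of the noise. At fixed parameters the weight of the wings is of order $N^{-3/5}$, so the exponent $1/2$ fitted in [3] is not the asymptotic one. The wings contain many particles but are not self-averaging: the next theorem shows that their rescaled number remains random.

**Tails and the Calogero-Moser model.**

**Theorem 3.** *For $y\ge0$ and $w>0$,*

$$\lim_{s\to\infty}\frac{-1}{s^{5/3}}\log\mathbb P\big(n(s^{2/3}y)\ge sw\big)=S(y,w):=2yw+\frac65\Big(\frac{3\pi}2\Big)^{2/3}w^{5/3}.\tag{9}$$

The function $S$ arises as the Calogero-Moser (CM) energy needed to move a mass $w$ beyond the point $y$. It was observed in [4] that the persistent active DBM and the CM model have the same harmonic fluctuations. The proof of Theorem 3 shows that the CM energy also controls these nonlinear fluctuations.

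**Method and related work.** The proofs rest on a comparison principle for the partial sums of the positions. It involves the noise only through its partial sums, and this is how the cancellations between the $\sigma_i$ are used.

The underlying convexity inequality is classical in majorization theory [7]. Without forcing, a related monotonicity for zeros of polynomials is due to Borcea and Brändén [8]. Partial sums are also standard variables for sticky particles [9]. A different, particle-by-particle comparison was used for the passive DBM by Bertucci, Debbah, Lasry and Lions [10]. Our convergence argument is in the spirit of viscosity methods for monotone schemes [11], and the truncation in Section V comes from the theory of equations with $L^1$ data [12].

## III. ESTIMATES FOR FINITE $N$

### A. The equation for the partial sums

We replace $v\sigma_i$ in (1) by arbitrary forces $f_i(t)$, piecewise constant and bounded by a constant. The equation reads $\dot x=-\nabla V+f$, with

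$$V=\frac12\sum_i x_i^2-\frac2N\sum_{i<j}\log(x_i-x_j).$$

The Hessian of $V$ is at least the identity. Hence two solutions approach each other at rate $e^{-t}$, and $\dot V\le-(V-\min V)+\frac12|f|^2$.

Starting from the minimizer of $V$ at a time tending to $-\infty$, we obtain the unique solution that is bounded for all real $t$. It stays in a compact subset of $\{x_1>\dots>x_N\}$ depending only on $N$ and $\sup|f|$. We always mean this solution. For stationary random forces it gives the stationary state. For constant forces it is the fixed point, and we call it *static*.

We now treat $\varepsilon$ as a free parameter and set

$$h=1/(N\varepsilon^3),\qquad L=Nh=\varepsilon^{-3},\qquad X_i=(x_i-2)/\varepsilon^2,\qquad F_i=f_i/\varepsilon .$$

Both $h$ and $\varepsilon$ are assumed small. Time is measured in units of $\varepsilon$. If $a_i$ denotes the rescaled minimizer of $V$, then

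$$\dot X_i=-\varepsilon(X_i-a_i)+2h\sum_{j\ne i}\Big(\frac1{X_i-X_j}-\frac1{a_i-a_j}\Big)+F_i.\tag{10}$$

Let $X$ and $a_N$ be the step functions equal to $X_i$ and $a_i$ on the *cell* $((i-1)h,ih]$. The points $kh$ are the *grid points*. For $p<q$ we write $\Delta X=X(p)-X(q)$. The letters $c,C$ denote positive constants, universal unless stated otherwise. By Appendix A,

$$c\,u^{2/3}\le-a_N(u)\le C(u+h)^{2/3},\qquad \Delta a_N\ge c\,(q-p)\,q^{-1/3},\tag{11}$$

the second bound holding when $p,q$ lie in different cells. Moreover $a_N\to a$ locally uniformly as $h,\varepsilon\to0$.

Put $\phi=X-a_N$, $\Psi(u,t)=\int_0^u\phi$, and

$$I_Q[X](u)=2\int_0^u\!dp\int_u^Q\!\frac{dq}{\Delta X},\qquad J_N[X]=I_L[a_N]-I_L[X].$$

We specify the forces by a *forcing* $B(u,t)$ with $B(kh,t)=h\sum_{i\le k}F_i(t)$. Only its values at grid points affect the solution. We call $(h,\varepsilon,B)$ a *system*. When (10) is summed over $i\le k$, the internal forces cancel, and we get

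$$\partial_t\Psi+\varepsilon\Psi+J_N[X]=B\qquad\text{at all grid points.}\tag{12}$$

We take $B$ left-continuous in $t$, and time derivatives are left derivatives.

### B. The comparison principle

**Lemma 1.** *Let $X,Y$ be nonincreasing and integrable on $(0,Q)$. If $D(p)=\int_0^p(X-Y)$ attains its maximum over $[0,Q]$ at $u$, then $I_Q[X](u)\le I_Q[Y](u)$.*

*Proof.* For $\tau>0$, convexity gives

$$\frac1{\tau+\Delta Y}-\frac1{\tau+\Delta X}\ge\frac{D'(p)-D'(q)}{(\tau+\Delta X)^2}.$$

Integrate over $p<u<q$. For fixed $q$, the weight $(\tau+\Delta X)^{-2}$ is bounded and nondecreasing in $p$. It is thus a positive mixture of indicators of intervals $(s,u)$, and $\int_s^uD'\ge0$. For fixed $p$, it is a positive mixture of indicators of intervals $(u,s)$ in $q$, and $\int_u^sD'\le0$. The integral of the right side is therefore nonnegative. Now let $\tau\to0$. ∎

**Lemma 2.** *For $t\le0$ let $\chi(\cdot,t)$ be positive, nonincreasing and integrable on $(0,L)$, and let $\Xi(u,t)=\int_0^u\chi$. Suppose that at each grid point $u>0$, the function $\Xi$ is continuous and piecewise $C^1$ in $t$, tends to $+\infty$ as $t\to-\infty$, and satisfies*

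$$\partial_t\Xi+\varepsilon\Xi+J_N[a_N+\chi]>|B|.\tag{13}$$

*Then $|\Psi|\le\Xi$ for $t\le0$.*

*Proof.* Since $\Psi$ is linear on cells and $\Xi$ is concave, the inequality at grid points implies it everywhere. Since $\Psi$ is bounded, it holds strictly at nonzero grid points for very negative times. Suppose there is a first time at which $|\Psi|=\Xi$ at a grid point $u>0$.

If $\Psi(u)=\Xi(u)$, Lemma 1 gives $J_N[X](u)\ge J_N[a_N+\chi](u)$. Then (12) and (13) give $\partial_t(\Psi-\Xi)<0$, a contradiction.

If $\Psi(u)=-\Xi(u)$, apply Lemma 1 to $a_N$ and $\frac12(X+a_N+\chi)$. Together with the convexity of $I_L$, it gives $2I_L[a_N]\le I_L[X]+I_L[a_N+\chi]$ at $u$. Thus $J_N[X](u)\le-J_N[a_N+\chi](u)$, and $\partial_t(\Psi+\Xi)>0$. This is again a contradiction. ∎

### C. A priori bounds

Let $\ell(t)=\log(e+|t|)$.

**Lemma 3.** *Assume that, for some $A\ge1$,*

$$|B(u,t)|\le A\,\ell(t)\,u^\kappa\qquad(u\ge0,\ t\le0).\tag{14}$$

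*Then the following hold at each time $t\le0$, with $G=C(A\ell(t))^3$ and $u\le L$.*

- *(a) $|\Psi(u)|\le G(u^\delta+u^\nu)$.*
- *(b) $X(u)\le-cu^{2/3}+G(u^{-1}+u^{\nu-1})$. If $u\le L/2$, then also $|X(u)|\le G(u^{-1}+u^{2/3})$.*
- *(c) $\int_0^u|\phi|\le G(1+u^{1.3})$.*
- *(d) For $U\ge1$ and $Q_0(U,G)\le Q\le L$,*

$$\int_0^U\!dp\int_Q^L\!dq\,\Big|\frac1{\Delta a_N}-\frac1{\Delta X}\Big|\le C_{U,G}\,Q^{-1/30}.\tag{15}$$

*Proof.* Since $\ell(t+s)\le2\ell(t)\ell(s)$, it suffices to prove the bounds at time 0.

(a) Let $C_0$ be a large constant and $T_0=(C_0A)^8$. Set

$$\mathcal A=C_0A\,(T_0+|t|+u+u^{-1})^{\delta/2},\qquad \chi=\mathcal A^2u^{-1+2\delta}+\mathcal A\,u^{-1/6+\delta}.$$

The function $u^{1/7}\chi$ is decreasing, so $\chi(2^7u)\le\chi(u)/2$. Fix a grid point $u>0$ and put $R=2^7\max(u,\chi(u)^{3/2})$. The integrand of $J_N[a_N+\chi]$ is nonnegative.

If $2R\le L$, we keep only $q\in(R,2R)$. There $\Delta a_N\le CR^{2/3}$ and $\Delta\chi\ge\chi(u)/2$, so the integrand is at least $c\chi(u)R^{-4/3}$. If $2R>L$, we use instead $\varepsilon\Xi\ge L^{-1/3}u\chi(u)$. In both cases,

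$$\varepsilon\Xi+J_N[a_N+\chi]\ge c\,u\chi R^{-1/3}\ge c\min(u^{2/3}\chi,\ u\sqrt\chi)\ge c\,\mathcal A\,u^\kappa .$$

Next, $(T_0+u+u^{-1})^{\delta-1}\le T_0^{-1/4}\min(u,u^{-1})^{3/4-\delta}$. This gives $|\partial_t\chi|\le2u^{\kappa-1}$, and hence $|\partial_t\Xi|\le4u^\kappa$. So (13) holds if $C_0$ is large enough. Lemma 2 now gives (a), because $\Xi(u,0)\le CA^3(u^\delta+u^\nu)$.

(b) Use (a), (11) and $u^{-1}\int_u^{2u}X\le X(u)\le u^{-1}\int_0^uX$.

(c) We may assume $u\ge1$. Divide $(0,u)$ into $m=\lceil u^{0.4}\rceil$ equal intervals. On each of them, $X$ minus a constant changes sign at most once. Taking this constant to be a value of $a_N$ on the interval, we bound the integral of $|\phi|$ there by $4\sup_{[0,u]}|\Psi|+2(u/m)\operatorname{osc}a_N$. The sum is at most $CmGu^\nu+Cu^{5/3}/m\le CGu^{1.3}$.

(d) By (b) and (11), both $\Delta X$ and $\Delta a_N$ exceed $cq^{2/3}$ in the domain of integration. The integrand is then at most $C(|\phi(p)|+|\phi(q)|)q^{-4/3}$, and (c) applies. ∎

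## IV. LARGE $N$ LIMIT WITH A CUT-OFF

We begin with an elementary remark. If a kernel is bounded by $C/(q-p)$, the part of $\{p<u<q\}$ where $q-p<s$ contributes at most $Cs$ to its integral. For fixed $Q$, this has two consequences:

- $I_Q[a_N]-I_Q[a]\to0$ uniformly on grid points, by (11).
- The functions $I_Q[Y](u)$ are equicontinuous in $u$ over any family of profiles with a common lower bound $\Delta Y\ge c(q-p)$.

**Lemma 4.** *Let $X_k$ be either static solutions of systems with $h,\varepsilon\to0$ that satisfy (14) with a fixed $A$, or solutions of the edge equation. Assume that $X_k\to X$, with $X(\infty)=-\infty$, and that the forcings converge locally uniformly to a continuous $b$. In the second case assume also that, for each $U$, the integral in (15), with $a_N=a$ and $L=\infty$, tends to 0 as $Q\to\infty$ uniformly in $k$. Then $X$ solves the edge equation with forcing $b$.*

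*Proof.* Fix $U$, and let $e(Q)$ denote errors that vanish as $Q\to\infty$, uniformly in $k$ and $u\le U$. By (12) or (6),

$$I_Q[X_k](u)\le I_Q[a](u)-b(u)+e(Q)+o(1)\tag{16}$$

for all $u\le U$ (all grid points, in the first case). Equality holds at $u=n_k(y)$ for almost all $y$.

By Fatou's lemma, $X$ satisfies both (16) and the tail bound. So $I_Q[X](u)$ is finite for all $u$, which forces $X$ to be strictly decreasing. It also follows that (5) converges absolutely and that $J[X]\ge b$.

Fix $y_1<y_2$, take $U>n(y_1)$, and let $\Phi(z)=\min(y_2,\max(y_1,z))$. Fubini's theorem gives

$$\int_{y_1}^{y_2}I_Q[X_k](n_k(y))\,dy=2\iint_{p<q<Q,\ \Delta X_k>0}\frac{\Phi(X_k(p))-\Phi(X_k(q))}{X_k(p)-X_k(q)}\,dp\,dq.$$

The last integrand lies in $[0,1]$, so the right side converges to the same expression for $X$. Also $n_k(y)\to n(y)$ for every $y$. Equality in (16) therefore yields

$$\int_{y_1}^{y_2}(J[X]-b)(n(y))\,dy=e(Q).$$

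Letting $Q\to\infty$ proves (6). ∎

**Proposition 5.** *Consider systems with $h,\varepsilon\to0$ that satisfy (14) with a fixed $A$. Assume that $B(u,t)\to b(u)$ locally uniformly in $u\ge0$, $t\le0$, with $b$ continuous. Then $X(\cdot,0)$ converges. Its limit is the unique solution of the edge equation with forcing $b$ that satisfies (7).*

*Proof.* **Convergence.** Let $X$ and $Y$ be the solutions for two such sequences, which may have different grids. It suffices to show that $\int_0^u(X-Y)\to0$ at time 0, for each $u$. Indeed, applied to pairs of subsequences, this shows that the concave functions $\int_0^uX$ converge. Their derivatives then converge too. The limit depends only on $b$, and it satisfies (7) by Lemma 3(a).

Let $\chi(u)=\eta u^{-1/10}$ with $0<\eta<1$. By symmetry, and since $\eta$ is arbitrary, we only have to exclude that

$$\int_0^{u_*}(X-Y-\chi)\ge2\theta>0$$

at time 0 along a subsequence, for some fixed $u_*$ and $\theta$. Suppose that this holds. Take $\mu>0$ small, then $Q$ large, and let $(u,t)$ maximize

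$$D(u,t)=\int_0^u(X-Y-\chi)+\mu t\qquad\text{on }[0,Q]\times[-\mu^{-2},0].$$

On this time interval Lemma 3 holds with $G=CA^3\log^3(1/\mu)$. Since the two ground states have the same limit, far enough in the sequence we have

$$\theta+\eta u^{0.9}+\mu|t|\le2G(u^\delta+u^\nu).$$

As $\nu<0.9$, it follows that $4/U\le u\le U/2$, where $U$ is a fixed power of $\log(1/\mu)$, independent of $Q$. It also follows that $t>-\mu^{-2}$, so $\partial_tD\ge0$.

The function $D(\cdot,t)$ is convex on each cell of the first grid, so we may take $u$ on that grid. The quantity $\partial_t\int_0^uY$ is an average of its values at the two neighbouring points of the second grid. Let $u'$ be the neighbour with the smaller value. We use (12) at $u$ for $X$ and at $u'$ for $Y$. The forcings and the ground state terms cancel in the limit, and (15) gives

$$0\le\mu+I_Q[X](u)-I_Q[Y](u')+C_{U,G}Q^{-1/30}+o(1).\tag{17}$$

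By Lemma 1 and equicontinuity,

$$I_Q[X](u)\le I_Q[Y+\chi](u)=I_Q[Y+\chi](u')+o(1).$$

The integrand of $I_Q[Y]-I_Q[Y+\chi]$ is nonnegative. Keeping only $p\in(1/U,2/U)$ and $q\in(U,2U)$, and using Lemma 3(b), we get

$$I_Q[Y](u')-I_Q[Y+\chi](u')\ge c\eta/(GU)^2.$$

This exceeds $2\mu$ for small $\mu$. Hence (17) fails for large $Q$, which is the desired contradiction.

**Existence.** The static systems with forcing $b$ form an admissible sequence. By Lemmas 3(b) and 4, the limit solves the edge equation.

**Uniqueness.** Let $X,Y$ be two solutions that satisfy (7), and let $\chi$ be as above. Suppose that $\int_0^u(X-Y-\chi)>0$ for some $u$. For all small $s\ge0$, the function $\int_0^u(X-Y-\chi-s)$ then has a global maximum at some $u_s\in(0,\infty)$, and $u_s$ is nonincreasing in $s$.

Maximality implies that $y_s=(Y+\chi)(u_s)+s$ lies between $X(u_s+)$ and $X(u_s-)$. Thus $n(y_s)=u_s$, where $n$ is the counting function of $X$. Since $y_{s'}-y_s\ge s'-s$ for $s'>s$, the set of the $y_s$ is not null. So $J[X](u_s)=b(u_s)$ for some $s$.

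On the other hand, Lemma 1 gives, at $u_s$,

$$J[X]-J[Y]\ge\lim_{Q\to\infty}\big(I_Q[Y]-I_Q[Y+\chi]\big)>0.$$

This contradicts $J[Y]\ge b$. Letting $\eta\to0$ and exchanging $X$ and $Y$, we obtain $X=Y$. ∎

## V. REMOVAL OF THE CUT-OFF

### A. The influence of the outermost particles

Brownian motion violates (14) near $u=0$, and the outermost particles travel far beyond the edge scale. We now show that they have little influence on the others. The reason is that (12) determines the mean force that they transmit.

**Proposition 6.** *Consider a system whose forcing is stationary in time, which includes the deterministic static case. Put*

$$K=1+\sup_{u>0,\ t\le0}\frac{|B(u,t)|}{\omega(u)\ell(t)}.$$

*Let $X^r$ be the solution with forcing $B^r$, and let $X^0=X$. For $0\le r'<r$, $\tau>0$ and $2r\le u\le L/4$, at time 0,*

$$\Big\langle\frac1u\int_u^{2u}\min\big(\tau,|X^r-X^{r'}|\big)\Big\rangle\le C\langle K^6\rangle\sqrt\tau\,\big(u^{-2}+u^{-1/3}\big)\,r^{1/7}.\tag{18}$$

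*Proof.* We have $X^r=X^0$ for $r\le h$. By summing a geometric series, it suffices to treat $r>h$ and $r'=r/2$. Write $X,Y$ for these two solutions. Both satisfy (14) with $A=CKr^{-2\delta}$, so Lemma 3 holds with

$$G=CK^3r^{-6\delta}.\tag{19}$$

Let $u_1\in[r,2r)$ be a grid point. The forces of the two systems agree beyond $u_1$.

**The force across $u_1$.** Let

$$\Pi[X]=2\int_0^{u_1}\!dp\int_{u_1}^L\!dq\,\Big|\frac1{\Delta a_N}-\frac1{\Delta X}\Big|=2\Pi_+-J_N[X](u_1),$$

where $\Pi_+$ is defined like $\Pi$, with the positive part in place of the absolute value.

For $q\le1/r$ we bound this positive part by $1/\Delta a_N$, which contributes at most $Cr^{2/3}$ by (11). For $q>1/r$ we bound it, by convexity, by

$$|\Delta\phi|/(\Delta a_N)^2\le C(|\phi(p)|+|\phi(q)|)q^{-4/3}.$$

Lemma 3(c) then gives $\Pi_+\le CGr^{1/3}$.

By (12) and stationarity, $-\langle J_N[X](u_1)\rangle=\varepsilon\langle\Psi(u_1)\rangle-\langle B(u_1)\rangle$. To bound the first term, let $m(t)$ be the bounded solution of

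$$\dot m+\varepsilon m=1+\max_p|B^r(p,t)|p^{-\kappa},$$

where the maximum is over nonzero grid points. Lemma 2 applies to $\Xi=(m(t)+e^{-\varepsilon t})u^\kappa$, because $J_N[a_N+\chi]\ge0$. Since $\varepsilon\langle m\rangle\le C\langle K\rangle r^{-2\delta}$, we get $\varepsilon\langle\Psi(u_1)\rangle\le C\langle K\rangle r^{1/2-\delta}$. The same bound holds for $\langle|B(u_1)|\rangle$.

The argument applies equally to $Y$. Hence

$$\langle\Pi[X]+\Pi[Y]\rangle\le C\langle G\rangle r^{1/3}.$$

**Dissipation.** Let $Z=X-Y$. Let $\psi=\Theta'(Z)$, where $\Theta'(z)=\max(-\tau,\min(z,\tau))$. We compute the time derivative of $\int_{u_1}^L\Theta(Z)$ from (10). We symmetrize in $p,q>u_1$, and use $Z\psi\ge\psi^2$ and $\Delta Z\,\Delta\psi\ge(\Delta\psi)^2$. This gives

$$\frac d{dt}\int_{u_1}^L\Theta(Z)\le-\mathcal D+\tau\big(\Pi[X]+\Pi[Y]\big),\qquad \mathcal D=\varepsilon\int_{u_1}^L\psi^2+\iint_{u_1<p<q<L}\frac{(\Delta\psi)^2}{\Delta X\,\Delta Y},$$

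where pairs in the same cell are omitted. The left side has mean zero, so $\langle\mathcal D\rangle\le C\tau\langle G\rangle r^{1/3}$.

**Chaining.** Let $\rho(u)$ be the root mean square of $\psi$ on $(u,2u)$. For $2r\le u\le L/8$, the triangle inequality and Lemma 3(b) give

$$|\rho(u)-\rho(2u)|\le\Big(\frac1{2u^2}\int_u^{2u}\!dp\int_{2u}^{4u}\!dq\,(\Delta\psi)^2\Big)^{1/2}\le CG\,(u^{-2}+u^{-1/3})\sqrt{\mathcal D}.$$

For $L/8<u\le L/4$, the first term of $\mathcal D$ gives $\rho(u)\le CL^{-1/3}\sqrt{\mathcal D}$. Summing over $u,2u,4u,\dots$ yields

$$\rho(u)\le CG(u^{-2}+u^{-1/3})\sqrt{\mathcal D}.$$

The Cauchy-Schwarz inequality and (19) now give (18), since $\frac16-9\delta>\frac17$. ∎

### B. Proof of Theorem 1

Here the constants may depend on $\|b\|$. Proposition 5 gives the existence and uniqueness of $\mathcal X^r[b]$.

The map $\mathcal X^r$ is continuous. Indeed, if $b_k\to b$, choose static systems with forcings $b_k^r$ and $h,\varepsilon\to0$, whose solutions approximate $\mathcal X^r[b_k]$ with vanishing error. By Proposition 5 they converge to $\mathcal X^r[b]$.

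The bound (18) for static systems passes to the limit, and so do Lemma 3(b) and (c). Thus $\mathcal X^r[b]$ is Cauchy as $r\to0$, uniformly on bounded subsets of $\mathbb B$. Its limit $\mathcal X[b]$ is therefore continuous in $b$.

To apply Lemma 4, we show that, uniformly in $r$,

$$\mathcal X^r(u)\le Cu^{-3/2}\quad(u\le1),\qquad \int_1^u|\mathcal X^r-a|\le Cu^{1.3}\quad(u\ge1).\tag{20}$$

For $u\le1$, choose $r_u$ of order $u^{15}$, small enough that the right side of (18) is less than 1 for $\tau=1$. For $r\ge r_u$, Lemma 3(b) and (19) give $\mathcal X^r(u)\le Cu^{-1-90\delta}$. For $r<r_u$, (18) and monotonicity give $\mathcal X^r(2u)\le\mathcal X^{r_u}(u)+1$. This proves the first bound.

For $u\ge1$, take $r'=r/2$ and $\tau=Cr^{-6\delta}u^{2/3}$. The truncation in (18) is then inactive, by Lemma 3(b), so

$$\int_u^{2u}|\mathcal X^r-\mathcal X^{r/2}|\le Cu\,r^{1/7-3\delta}.$$

Summing over $r$, and using Lemma 3(c) for $r=1/8$, proves the second bound.

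By (20) and monotonicity, $\mathcal X^r(U)$ is bounded below and $\mathcal X^r(q)\le-cq^{2/3}$ for large $q$. For $p\le U$ and large $q$, the integrand in (15) is thus at most

$$C\min\big(q^{-2/3},(|\phi(p)|+|\phi(q)|)q^{-4/3}\big)\le C|\phi(p)|^{3/5}q^{-16/15}+C|\phi(q)|q^{-4/3},$$

where $\phi=\mathcal X^r-a$. By (20), its integral over $p<U$, $q>Q$ tends to 0 uniformly in $r$. Lemma 4 shows that $\mathcal X[b]$ solves the edge equation. ∎

Propositions 5 and 6 also give the following statement, which we use in Section VI.

**Corollary 7.** *Consider static systems with $h,\varepsilon\to0$ and bounded $K$, whose forcings converge locally uniformly to $b\in\mathbb B$. Their solutions converge to $\mathcal X[b]$.*

### C. Proof of Theorem 2

With the choice (2), we have $h=1/M$ and $F_i=\sigma_i/\sqrt h$. Extend the $\sigma_i$ to an infinite independent sequence. The forcing $B_N(\cdot,t)$ is then the linear interpolation of

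$$B_N(kh,t)=\sqrt h\sum_{i\le k}\sigma_i(\varepsilon t).$$

By Appendix B, the corresponding $K_N$ have bounded moments of every order. Moreover $B_N(u,t)-B_N(u,0)\to0$ locally uniformly, in probability. By Donsker's theorem, $B_N(\cdot,0)\to W$ in law.

Given any subsequence, Skorokhod's representation theorem provides a further subsequence and a coupling in which, almost surely, $K_N$ is bounded and $B_N(u,t)\to W(u)$ locally uniformly. Proposition 5 then gives $X_N^r\to\mathcal X^r[W]$ for each $r$. The bound (18) with $r'=0$ is uniform in $N$, so $X_N\to\mathcal X[W]$ in probability.

The limit decreases strictly to $-\infty$. Hence $n$ is finite and continuous, and it vanishes at $+\infty$. The monotone functions $n_N$ therefore converge to it uniformly on half-lines.

**Positivity.** Suppose that $\mathcal X[W]$ is bounded above. We bound the integrand of (5) by $1/\Delta a$ for $q\le1$, and by $|\Delta\phi|/(\Delta a)^2$ for $q>1$. With (20), this gives $J[\mathcal X[W]](u)\le Cu$ for $u\le\frac12$, with a random constant $C$. Then (6) implies $W(u)\le Cu$ near 0, an event of probability zero. So almost surely $n(y)>0$ for all $y$.

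**Convergence of the mean.** Fix $y$, let $u\le L/4$ be large, and take $r$ of order $u^{-21}$. By Lemma 3(b) and (19),

$$X_N^r\le-cu^{2/3}+CK_N^3\qquad\text{on }(u,2u).$$

If $n_N(y)\ge2u$, then $X_N>y$ on this interval. So either $K_N^3\ge cu^{2/3}$, or $|X_N-X_N^r|\ge1$ throughout the interval. The moment bounds on $K_N$ and (18) give

$$\mathbb P(n_N(y)\ge2u)\le Cu^{-3}.$$

Since $n_N\le L$, this bound extends to all large $u$. The $n_N(y)$ are thus uniformly integrable, which completes the proof. ∎

## VI. TAILS FROM THE CALOGERO-MOSER ENERGY

We now prove Theorem 3. Write $n[b]$ for the counting function of $\mathcal X[b]$.

**Reduction to a variational problem.** In a static system, replace $\varepsilon$ by $s^{1/3}\varepsilon$, keeping the $x_i$ and $f_i$ fixed. This changes $X(u)$ into $s^{-2/3}X(su)$, and $b(u)$ into $b_s(u)=s^{-4/3}b(su)$. Corollary 7 therefore gives

$$n[b_s](y)=s^{-1}n[b](s^{2/3}y).$$

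Since $W_s$ has the law of $s^{-5/6}W$, the probability in (9) equals $\mathbb P(n[s^{-5/6}W](y)\ge w)$.

By Schilder's theorem for Gaussian measures on a separable Banach space [13, Sec. 3.4], $s^{-5/6}W$ satisfies a large deviation principle in $\mathbb B$, with speed $s^{5/3}$ and rate $\frac12\int_0^\infty b'^2$. The map $b\mapsto n[b](y)$ is continuous by Theorem 1. It thus suffices to prove two statements:

1. If $n[b](y)\ge w$, then $\int b'^2\ge2S(y,w)$.
2. For $y'>y$ and $w'>w$, there is $b$ with $n[b](y)>w$ and $\int b'^2\le2S(y',w')$.

**An exact identity.** For distinct points $z_1,\dots,z_m$,

$$\sum_i\Big(z_i-\frac2N\sum_{j\ne i}\frac1{z_i-z_j}\Big)^2=\sum_iz_i^2+\frac8{N^2}\sum_{i<j}\frac1{(z_i-z_j)^2}-\frac{2m(m-1)}N,\tag{21}$$

because the three-body terms cancel. The right side is twice the CM energy, up to a constant. This classical identity underlies the relation between the Hessians used in [4, 14].

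Apply (21) to a static configuration and to its last $N-k$ particles, subtract, and multiply by $h\varepsilon^{-2}$. The result is

$$h\sum_{i=1}^NF_i^2=4h\sum_{i\le k}X_i+8h^3\sum_{i\le k,\ j>i}\frac1{(X_i-X_j)^2}+\mathcal R,\tag{22}$$

$$\mathcal R=\varepsilon^2h\sum_{i\le k}X_i^2+2\varepsilon h^2k(k+1)+h\varepsilon^{-2}\mathcal E\ \ge0.$$

Here $\mathcal E$ is the left side of (21) for the last $N-k$ particles.

**Lower bound.** Take static systems with forcing $b$, so that $h\sum F_i^2\le\int b'^2$. Let $0<w''<w$ and $k=\lfloor w''/h\rfloor$. By Corollary 7, eventually $X_k\ge y$.

Put $d_{i,m}=(X_i-X_{i+m})/(mh)$. For each $m\ge1$,

$$h\sum_{i\le k-m}ih\,d_{i,m}\le h\sum_{i\le k}(X_i-y),$$

because each $X_i-y\ge0$ has coefficient at most $h$ on the left. Average this inequality with the weights $6/(\pi^2m^2)$ and insert it in (22):

$$\int b'^2\ge4ykh+\sum_{m\ge1}\frac8{m^2}\,h\sum_{i\le k-m}\Big(\frac{3ih}{\pi^2}\,d_{i,m}+d_{i,m}^{-2}\Big).$$

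For $\alpha,d>0$ we have $\alpha d+d^{-2}\ge3(\alpha/2)^{2/3}$. Letting $h,\varepsilon\to0$ gives

$$\int b'^2\ge4yw''+4\int_0^{w''}\Big(\frac{3\pi u}2\Big)^{2/3}du=2S(y,w'').$$

Statement 1 follows as $w''\to w$.

**Upper bound.** Let $k=\lfloor w'/h\rfloor$ and set

$$X_i=y'+a(ih)-a(w')\qquad(i\le k).$$

Place the other particles at $\sqrt{2/N}$ times the zeros of $H_{N-k}$. Then $\mathcal E=0$, so $\mathcal R\to0$ as $h,\varepsilon\to0$.

By the interlacing of Hermite zeros, $X_{k+j}\le a_j\le-c(jh)^{2/3}$. Since $y'>0$, the terms of (22) with $j>k$ add up to $O(h)$. For the remaining terms we use $d_{i,m}\ge|a'((i+m)h)|$. The forces that hold this configuration in place therefore satisfy

$$\limsup\,h\sum_iF_i^2\le4y'w'+\int_0^{w'}\Big(4u|a'|+\frac{4\pi^2}{3a'^2}\Big)du=2S(y',w'),$$

where we used $u|a'|=\frac23|a|$ and $a'^{-2}=|a|/\pi^2$.

Take the forcing to be linear on cells and constant after $L$. Its derivative is bounded in $L^2$, so $|B(u)|\le C\sqrt u$. A subsequence converges locally uniformly to some $b\in\mathbb B$ with $\int b'^2\le2S(y',w')$. By Corollary 7, $\mathcal X[b]\ge y'$ on $(0,w')$. Thus $n[b](y)\ge w'>w$, which proves statement 2. ∎

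## VII. CONCLUSION

Under assumption (3) and without thermal noise, we have shown that the edge of the active DBM has a universal scaling limit. It differs from the Tracy-Widom edge of the passive gas and from the harmonic edge of [4]. At fixed parameters it involves of order $N^{2/5}$ particles spread over a width $N^{-2/5}$. Its shape is a deterministic function of the instantaneous partial sums of the orientations, and its upper tail is given by a CM energy.

Several questions remain open. We have no closed form for $C_*$ or for the mean profile $\langle n(y)\rangle$. We have not treated the crossover to the harmonic theory at $v\sim N^{-1/3}$, or the regime $\gamma\gtrsim(N/v^2)^{1/5}$, where tumbling competes with the relaxation of the edge. Finally, Lemma 1 uses only that the pair force is convex and decreasing. This suggests applying the method to other active Riesz gases, including the active CM model.

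## APPENDIX A: THE GROUND STATE

The minimizer of $V$ is $x_i=\sqrt{2/N}\,y_i$, where $y_1>\dots>y_N$ are the zeros of $H_N$. Put $R=\sqrt{2N+1}$ and $s_i=R-y_i\in(0,2R)$. It is classical that $R^{1/3}s_1$ has a positive limit [15, Theorem 6.32].

In the variable $s=R-y$, the Hermite function solves $\varphi''+s(2R-s)\varphi=0$. Sturm's comparison theorem gives

$$\frac\pi{\sqrt{2Rs_{i+1}}}\le s_{i+1}-s_i\le\frac\pi{\sqrt{s_i(2R-s_i)}},\tag{A1}$$

where the upper bound requires $s_{i+1}\le R$.

The lower bound gives $s_{i+1}^{3/2}-s_i^{3/2}\ge\pi/\sqrt{2R}$, hence $s_i\ge c(i^2/R)^{1/3}$. For $s_{i+1}\le R$, the upper bound then gives $s_{i+1}/s_i=1+O(1/i)$, and therefore

$$s_{i+1}^{3/2}-s_i^{3/2}=\frac{3\pi}{2\sqrt{2R}}\Big(1+O\Big(\frac1i+\frac{s_i}R\Big)\Big).$$

Summing, we find $s_i\le C(i^2/R)^{1/3}$ for $i\le N/2$. This bound is trivial for $i>N/2$. We also find $s_i\sim(3\pi i/2)^{2/3}(2R)^{-1/3}$ for $1\ll i\ll N$. The lower bound in (A1) now gives $s_j-s_i\ge c(j-i)(jR)^{-1/3}$.

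Since $-a_i=\varepsilon^{-2}\big(\sqrt{2/N}\,s_i+O(1/N)\big)$ and $\varepsilon^{-2}N^{-2/3}=h^{2/3}$, these estimates prove (11) and the convergence $a_N\to a$.

## APPENDIX B: THE NOISE

Let $\Gamma=\gamma\varepsilon$, which we may assume to be at most 1. For $t\ge t_0$, put

$$m_k(t)=e^{2\Gamma(t-t_0)}\sum_{i\le k}\sigma_i(\varepsilon t).$$

This is a martingale in $t$. The supremum of $|m_k|$ over a time interval is a submartingale in $k$, since it is the norm of a sum of independent centered processes.

Applying Doob's inequality twice, and then Hoeffding's inequality, gives for $p\ge2$ and $j\in\mathbb Z$

$$\Big\|\sup_{u\le2^j,\ t_0\le t\le t_0+1}|B_N(u,t)|\Big\|_{L^p}\le C\sqrt p\;2^{j/2}.$$

Here $C$ depends on the bound on $|\sigma_i|$, and the case $2^j<h$ is immediate. This supremum thus exceeds $z2^{j/2}$ with probability at most $Ce^{-cz^2}$. A union bound gives, for $z\ge2$,

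$$\mathbb P(K_N>z)\le C\sum_{j\in\mathbb Z}\sum_{l\ge0}\exp\big(-cz^2\,2^{2\delta|j|}\ell(l)^2\big)\le C'e^{-c'z^2}.$$

Finally, apply the same two maximal inequalities, with $p=2$, to $m_k(t)-m_k(t_0)$ on an interval of fixed length $t_1$. At the endpoint each summand has variance $e^{4\Gamma t_1}-1$, which tends to 0. Hence $B_N(u,t)-B_N(u,0)\to0$ locally uniformly, in probability.

## REFERENCES

[1] C. A. Tracy and H. Widom, Commun. Math. Phys. **159**, 151 (1994).

[2] J. A. Ramírez, B. Rider and B. Virág, J. Amer. Math. Soc. **24**, 919 (2011).

[3] L. Touzo, P. Le Doussal and G. Schehr, *Interacting, running and tumbling: the active Dyson Brownian motion*, arXiv:2302.02937.

[4] L. Touzo, P. Le Doussal and G. Schehr, *Fluctuations in the active Dyson Brownian motion and the overdamped Calogero-Moser model*, arXiv:2307.14306.

[5] L. Touzo, P. Le Doussal and G. Schehr, *Spatio-temporal fluctuations in the passive and active Riesz gas on the circle*, arXiv:2411.01355.

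[6] L. Touzo, P. Le Doussal and G. Schehr, *Density and current fluctuations for run-and-tumble particles with and without interactions*, arXiv:2611.03187.

[7] A. W. Marshall, I. Olkin and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. (Springer, 2011).

[8] J. Borcea and P. Brändén, *Hyperbolicity preservers and majorization*, C. R. Math. **348**, 843 (2010).

[9] Y. Brenier and E. Grenier, SIAM J. Numer. Anal. **35**, 2317 (1998).

[10] C. Bertucci, M. Debbah, J.-M. Lasry and P.-L. Lions, *A spectral dominance approach to large random matrices*, arXiv:2105.08983.

[11] G. Barles and P. E. Souganidis, Asymptotic Anal. **4**, 271 (1991).

[12] L. Boccardo and T. Gallouët, J. Funct. Anal. **87**, 149 (1989).

[13] J.-D. Deuschel and D. W. Stroock, *Large Deviations* (Academic Press, 1989).

[14] S. Agarwal, M. Kulkarni and A. Dhar, J. Stat. Phys. **176**, 1463 (2019).

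[15] G. Szegő, *Orthogonal Polynomials*, 4th ed. (American Mathematical Society, 1975).
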